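# Successful exponents in non-convex block-sparse compressed sensing with coherent tight frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a real tight frame, a measurement matrix and a sparsity level. Let $Q$ be the set of $q\in(0,1]$ for which every signal with block-sparse analysis coefficients is the unique global minimizer of the noiseless $\ell_2/\ell_q$-analysis problem. We determine which sets $Q$ occur. For block size at least two, they are the empty set and the finite unions of intervals and points that contain some interval $(0,q_0)$. For block size one there is exactly one further restriction: $Q$ is open in $(0,1]$. Every possibility is realized by a union of two orthonormal bases, and for fixed block size the number of components of $Q$ can be exponential in the dimension. Given two disjoint compact sets of exponents, we also construct such frames, in large dimension, for which $O(\log D)$ Gaussian measurements suffice on the first set, while every matrix needs at least $D$ rows on the second.

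**Keywords:** Block-sparse compressed sensing, Tight frames, $\ell_2/\ell_q$-analysis method, Null space property, Gaussian measurements

## 1 Introduction

Compressed sensing seeks to reconstruct a signal $f\in\mathbb R^{\tilde n}$ from $y=\Phi f$, where $\Phi\in\mathbb R^{\tilde m\times\tilde n}$ has few rows. Let $\Psi\in\mathbb R^{\tilde n\times n}$ be a tight frame, normalized so that $\Psi\Psi^T=I$, whose columns are divided into $m$ blocks $\Psi[1],\dots,\Psi[m]$ of size $d=n/m$. For signals whose coefficients $\Psi^Tf$ have few non-zero blocks, Luo et al. [1] proposed the $\ell_2/\ell_q$-analysis method

$$\min_{g}\ \|\Psi^Tg\|_{2,q}^q:=\sum_{i=1}^m\|\Psi[i]^Tg\|_2^q\quad\text{subject to}\quad\|y-\Phi g\|_2\le\epsilon, \tag{1}$$

where $0<q\le1$. They gave a sufficient condition for recovery that depends on $q$, and compared $q=0.1,0.5,0.7,1$ on a frame of redundancy two. Their tabulated conditions become stricter as $q$ decreases, whereas their experiments favor $q<1$. This suggests a question: *for a fixed frame and a fixed matrix, what can the set of successful exponents be?*

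For an orthonormal basis the answer is classical. Uniform recovery is equivalent to a null space property, and Gribonval and Nielsen [2] showed that this property passes from any exponent to all smaller ones. The successful exponents therefore form an initial interval.

For redundant frames, most results are sufficient conditions, such as those of Candès et al. [3], Aldroubi et al. [4], and Lin and Li [5]. Nam et al. [6] gave a sign-dependent criterion for $q=d=1$. Genzel et al. [7] showed that sparsity alone can be a poor predictor of the number of measurements that $\ell_1$-analysis needs. Zhang et al. [8, Corollary 1] state that the null space property of the analysis coefficients remains necessary for uniform $\ell_q$-analysis recovery. This would again give an initial interval, and we will see that it is false in general.

The closest earlier work that we know is by Wang, Xu and Tang [9]. In the standard basis, they showed that $\ell_1$ can outperform $\ell_q$ on signals with one prescribed support and sign pattern, and they observed that success on such a class need not pass to smaller exponents. We consider all block $k$-sparse signals of a frame, and we classify the possible sets of exponents completely. The answer depends on whether $d=1$ or $d\ge2$. We also estimate how often success and failure can alternate, and show that alternation occurs with Gaussian matrices.

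Section 2 contains the definitions and main results. Section 3 gives the basic constructions and some examples, and Section 4 concludes. The theorems are proved in the appendix.

## 2 Successful exponents for the $\ell_2/\ell_q$-analysis problem

All spaces are real. We write $\|x\|_{2,0}$ for the number of non-zero blocks of $x$, and $x_{[k]}$ for the vector obtained by keeping its $k$ largest blocks. For $1\le k\le m$, put

$$\Sigma_k=\{f:\|\Psi^Tf\|_{2,0}\le k\},\qquad F_q(f,h)=\|\Psi^T(f+h)\|_{2,q}^q-\|\Psi^Tf\|_{2,q}^q .$$

**Definition 1** The set of successful exponents is

$$Q(\Phi,\Psi,k)=\{q\in(0,1]:F_q(f,h)>0\text{ for all }f\in\Sigma_k,\ h\in\ker\Phi\setminus\{0\}\}.$$

Thus $q$ is successful when every $f\in\Sigma_k$ is the unique solution of (1) with $y=\Phi f$ and $\epsilon=0$.

**Definition 2** A set $Q\subseteq(0,1]$ is *admissible* if it is empty, or if it is a finite union of intervals and points that contains $(0,q_0)$ for some $q_0>0$. The intervals may be open, closed or half-open.

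**Definition 3** A *two-basis frame* is a matrix $\Psi=2^{-1/2}[I,\ U^T]$, where $U\in\mathbb R^{\tilde n\times\tilde n}$ is orthogonal and $d$ divides $\tilde n$.

A two-basis frame is tight and has redundancy two. Its columns have equal norms and are orthogonal within each block.

**Theorem 1** *Fix the block size $d$.*

(i) *For every tight frame $\Psi$ and all $\Phi$ and $k$, the set $Q(\Phi,\Psi,k)$ is admissible. It is non-empty if and only if $\Phi$ is injective on $\Sigma_k$. If $d=1$, it is open in $(0,1]$.*

(ii) *Conversely, let $Q$ be admissible, and open in $(0,1]$ if $d=1$. There are integers $k$ and $\tilde m$ such that, for every sufficiently large multiple $\tilde n$ of $d$, some two-basis frame $\Psi$ and some $\Phi\in\mathbb R^{\tilde m\times\tilde n}$ satisfy $Q(\Phi,\Psi,k)=Q$.*

For $d=1$, the same sets describe robust recovery of the kind studied in [1].

**Corollary 1** *Let $d=1$. Then $q\in Q(\Phi,\Psi,k)$ if and only if there is a constant $C=C(\Phi,\Psi,k,q)$ such that, whenever $\|y-\Phi f\|_2\le\epsilon$, every solution $f^\sharp$ of (1) obeys*

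$$\|f-f^\sharp\|_2\le C\left(\epsilon+\|\Psi^Tf-(\Psi^Tf)_{[k]}\|_{2,q}\right).$$

The next result concerns the number of alternations.

**Theorem 2** *The set $Q(\Phi,\Psi,k)$ has at most $2^{Cn^2}$ connected components, where $C$ is an absolute constant. On the other hand, let $r\ge1$, and let $\tilde n\ge2^{22}dr$ be a multiple of $d$. There are a two-basis frame $\Psi$ in $\mathbb R^{\tilde n}$, a matrix $\Phi$ and an integer $k$ such that*

$$\frac1l\notin Q(\Phi,\Psi,k),\qquad\frac1{l+1/2}\in Q(\Phi,\Psi,k)\qquad(l=1,\dots,2^r-1).$$

*In particular, this set has at least $2^r-1$ components.*

In these constructions $\Phi$ is chosen together with the frame. The last theorem shows that the frame alone can force the alternation.

**Theorem 3** *Fix $d$, disjoint non-empty compact sets $\mathcal G,\mathcal B\subset(0,1]$, and integers $s\ge1$ and $D\ge2s$. There is an integer $k$ such that, for every sufficiently large multiple $\tilde n$ of $d$, some two-basis frame $\Psi$ in $\mathbb R^{\tilde n}$ has the following properties.*

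(a) *$\Sigma_k$ consists of the linear combinations of at most $s$ out of $D$ fixed orthonormal vectors.*

(b) *Every $\Phi$ with fewer than $D$ rows satisfies $Q(\Phi,\Psi,k)\cap\mathcal B=\emptyset$.*

(c) *If $C_d\,s\log(eD/s)\le\tilde m\le\tilde n$ and $\Phi$ has independent $N(0,1/\tilde m)$ entries, then $\mathcal G\subseteq Q(\Phi,\Psi,k)$ with probability at least $1-3e^{-c\tilde m}$.*

*Here $C_d$ depends only on $d$, and $c>0$ is absolute.*

**Remark 1** The null space property of order $k$ requires $\|(\Psi^Th)_S\|_{2,q}<\|(\Psi^Th)_{S^c}\|_{2,q}$ for all non-zero $h\in\ker\Phi$ and all sets $S$ of at most $k$ blocks. It implies recovery. It also passes to smaller exponents, by [2] applied to the vector of block norms. Hence a condition that implies this property can certify only points of the first component of $Q$. By Theorem 1(ii), the property is not necessary, so the "only if" part of [8, Corollary 1] fails even for two-basis frames.

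**Remark 2** In Theorem 3, take $s=1$ and divide the four exponents tested in [1] into two non-empty groups in any way. For a suitable frame, one group needs $O(\log D)$ Gaussian measurements and the other needs at least $D$ measurements of any kind. The construction has $k>D$, so this does not conflict with the known sufficient bounds of order $k\log(n/k)$.

## 3 Constructions and examples

### 3.1 Reduction to two orthonormal bases

It is convenient to start from general analysis operators. A *system of order $k$* is a triple $(\Omega,K,k)$, where $\Omega\in\mathbb R^{n_0\times D}$ is injective with rows divided into blocks of size $d$, $K$ is a subspace of $\mathbb R^D$, and $1\le k\le n_0/d$. We define $\Sigma_k^\Omega$, $F_q^\Omega$ and the successful exponents as before, with $\Omega$ in place of $\Psi^T$ and $K$ in place of $\ker\Phi$. A single row is made into a block by adding $d-1$ zero rows.

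We use Kashin's theorem [10] in the following form [11, Theorem 4.1]: for every $N$ there is an orthogonal matrix $W$ such that

$$\|x\|_1+\|Wx\|_1\ge\sqrt N\,\|x\|_2/32\qquad(x\in\mathbb R^N).$$

**Lemma 1** *Let $(\Omega,K,k)$ be a system, and let $\tilde n\ge2^{17}n_0$ be a multiple of $d$. Identify $\mathbb R^{n_0}$ with the first $n_0$ coordinates of $\mathbb R^{\tilde n}$, and put $V=\Omega\mathbb R^D$. There is an orthogonal $U$ that fixes $V$ pointwise and has the following properties.*

(i) *For every $w\perp V$, at least $2^{-15}\tilde n$ of the numbers $|w_j|,|(Uw)_j|$ with $j>n_0$ are at least $\|w\|_2/(256\sqrt{\tilde n})$.*

(ii) *The frame $\Psi=2^{-1/2}[I,U^T]$ satisfies $\Sigma_{2k}=\Omega\Sigma_k^\Omega$.*

(iii) *For some $\Phi$ with $2n_0$ rows, $Q(\Phi,\Psi,2k)$ is the set of successful exponents of the system.*

*Proof.* Choose an orthonormal basis of $V^\perp$ consisting of the vectors $e_j$ with $j>n_0$ and of $n_0-D$ vectors in $\mathbb R^{n_0}$. Let $U$ act on $V^\perp$ as Kashin's matrix in this basis.

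For a unit vector $w\perp V$, the coordinates of $w$ and $Uw$ in this basis have total $\ell_1$ mass at least $\sqrt{\tilde n-D}/32\ge3\sqrt{\tilde n}/128$. The coordinates along the $n_0-D$ extra vectors carry at most $2\sqrt{n_0}\le\sqrt{\tilde n}/128$. Those of modulus below $1/(256\sqrt{\tilde n})$ carry at most $\sqrt{\tilde n}/128$. If $L$ coordinates remain, the Cauchy–Schwarz inequality gives $\sqrt{2L}\ge\sqrt{\tilde n}/128$. This proves (i).

If $f\notin V$, apply (i) to its component in $V^\perp$. Then $\Psi^Tf$ has at least $4n_0/d>2k$ non-zero blocks. If $f\in V$, then $\Psi^Tf=2^{-1/2}(f,f)$. This proves (ii).

Let $K'$ be the space of all $w$ such that both $w$ and $Uw$ vanish on the first $n_0$ coordinates. It has codimension at most $2n_0$, so some $\Phi$ with $2n_0$ rows has kernel $\Omega K\oplus K'$. For $h\in K$ and $w\in K'$,

$$F_q(\Omega x,\Omega h+w)=2^{1-q/2}F_q^\Omega(x,h)+\|\Psi^Tw\|_{2,q}^q .$$

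Together with (ii), this proves (iii). ∎

### 3.2 Prescribing a difference of $\ell_q$ sums

**Lemma 2** *Let $A_+\in\mathbb R^{N\times r}$ and $A_-\in\mathbb R^{k\times r}$, where $k\ge1$. Suppose that $A_+y$ has more than $k$ non-zero entries for every $y\ne0$.*

(i) *For every $d$, there is a system of order $k$ with $N+k$ blocks whose successful exponents are the $q$ satisfying $\|A_+y\|_q^q>\|A_-y\|_q^q$ for all $y\ne0$.*

(ii) *If $d\ge2$ and $r=1$, there is a system of order $k+1$ whose successful exponents are the $q$ satisfying $\|A_+\|_q^q\ge\|A_-\|_q^q$.*

*Proof.* For $(x,y)\in\mathbb R^k\times\mathbb R^r$, put $\Omega(x,y)=(A_+y,\ x+A_-y)$, with each entry in its own block. Let $K=\{x=0\}$. The hypothesis gives $\Sigma_k^\Omega=\{y=0\}$, and

$$F_q^\Omega\big((x,0),(0,y)\big)=\|A_+y\|_q^q+\|x+A_-y\|_q^q-\|x\|_q^q\ge\|A_+y\|_q^q-\|A_-y\|_q^q .$$

Equality holds at $x=-A_-y$. This proves (i).

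For (ii), introduce one more variable $z\in\mathbb R$ and one more block $(z,y,0,\dots,0)$, and let $K=\{x=0,\ z=0\}$. Now $\Sigma^\Omega_{k+1}=\{y=0\}$. The new block adds $(z^2+y^2)^{q/2}-|z|^q$ to $F_q^\Omega$. For $y\neq0$, this term is positive and tends to zero as $|z|\to\infty$. The infimum of $F_q^\Omega$ over $(x,z)$ is therefore $(\|A_+\|_q^q-\|A_-\|_q^q)|y|^q$, and it is not attained. ∎

Part (i) uses the usual null space argument for a fixed support. A non-strict inequality produced by unbounded amplitudes, as in (ii), also appears for a fixed sign pattern in [9, Theorem 3].

### 3.3 Examples

An *exponential sum* will mean a function $E(q)=\sum_ia_i^q-\sum_jb_j^q$, with finitely many $a_i,b_j>0$ and repetitions allowed. Products of exponential sums are exponential sums.

Suppose that $E(0)>0$, and apply Lemma 2 to the columns $(a_i)$ and $(b_j)$. Appending an entry $1$ to both columns raises the order by one and leaves $E$ unchanged. Hence, for every sufficiently large order, some system has $\{q\in(0,1]:E(q)>0\}$ as its set of successful exponents. If $d\ge2$, the same holds for $\{q\in(0,1]:E(q)\ge0\}$.

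Given $0<\alpha_1<\dots<\alpha_r$, consider

$$E(q)=\prod_{j=1}^r\big(2-2^{q/\alpha_j}\big)^{\nu_j},\qquad\nu_j\in\{1,2\}. \tag{2}$$

This exponential sum is positive on $[0,\alpha_1)$ and vanishes exactly at the $\alpha_j$. By choosing the $\nu_j$, we can prescribe its sign on each of the remaining intervals. Table 1 lists some of the resulting sets. In its third row, the convex method succeeds although every $q\in(1/3,1)$ fails. Theorem 1 shows that this is impossible for $d=1$.

**Table 1** Some sets of successful exponents

| Block size | Condition | $Q$ |
|---|---|---|
| $d\ge1$ | $(2-4^q)^2>0$ | $(0,1]\setminus\{1/2\}$ |
| $d\ge1$ | $(2-4^q)(2-2^{4q/3})>0$ | $(0,1/2)\cup(3/4,1]$ |
| $d\ge2$ | $(2-8^q)(2-2^q)\ge0$ | $(0,1/3]\cup\{1\}$ |
| $d\ge2$ | $(2-2^{10q})(2-4^q)^2\ge0$ | $(0,1/10]\cup\{1/2\}$ |

## 4 Conclusion and discussion

We have described how uniform recovery by the $\ell_2/\ell_q$-analysis method can depend on $q$ for real tight frames.

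- The possible sets of successful exponents are exactly the admissible sets when $d\ge2$, and exactly the relatively open admissible sets when $d=1$.
- For fixed $d$, success and failure can alternate exponentially many times in the dimension.
- For suitable two-basis frames, the required number of measurements differs exponentially between two prescribed disjoint compact sets of exponents.

These results concern global minimizers of (1) and make no claim about the output of a local algorithm such as iteratively re-weighted least squares. The frames are specially constructed, and we do not determine what happens for wavelet, Gabor or random frames. The gap between $2^{cn}$ and $2^{Cn^2}$ in Theorem 2 also remains open.

## Appendix

### A. Restrictions on the successful exponents

Write $Q=Q(\Phi,\Psi,k)$.

**Lemma 3** *If $Q\ne\emptyset$, then $\Phi$ is injective on $\Sigma_k$. If $\Phi$ is injective on $\Sigma_k$, then $Q$ contains an interval $(0,q_0)$.*

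*Proof.* Two distinct signals with the same measurements cannot both be the unique minimizer. This gives the first assertion.

For the second, we may assume that $\ker\Phi\ne\{0\}$, so that $k<m$. Fix sets $S,T$ of $k$ blocks. Consider the linear space of pairs $(f,h)$ such that $\Psi^Tf$ is supported in $S$ and $\Phi h=0$. By injectivity, the linear map $(f,h)\mapsto(\Psi^T(f+h))_{T^c}$ vanishes only where $h=0$. Thus $h$ is a linear function of its value. There are finitely many pairs $S,T$, so one constant $\kappa>0$ satisfies

$$\max_{i\notin T}\|\Psi[i]^T(f+h)\|_2\ge\kappa\|h\|_2$$

for all of them.

Let $f\in\Sigma_k$, and let $h\in\ker\Phi$ be a unit vector. Denote by $a_1\ge a_2\ge\cdots$ and $g_1\ge g_2\ge\cdots$ the ordered block norms of $\Psi^Tf$ and $\Psi^T(f+h)$. Then $g_{k+1}\ge\kappa$, $a_i\le g_i+1$, and $a_i=0$ for $i>k$. Since $(t+1)^q-t^q$ is non-increasing in $t$,

$$F_q(f,h)\ge\kappa^q-k\big[(\kappa+1)^q-\kappa^q\big].$$

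The right side tends to $1$ as $q\to0$. Homogeneity finishes the proof. ∎

**Lemma 4** *The set $Q$ has at most $2^{Cn^2}$ connected components.*

*Proof.* We use the following case of Khovanskii's theorem [12]; see also [13, Section 3]. A subset of $\mathbb R^N$ defined by finitely many polynomial equations of degree at most two in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$ has at most $2^{C'N^2}$ connected components, with $C'$ absolute.

For sets of blocks $S,T$ with $|S|\le k$, consider the equations

$$\Phi h=0,\quad\|h\|_2^2=1,\quad\Psi[i]^Tf=0\ \ (i\notin S),\quad\Psi[i]^T(f+h)=0\ \ (i\notin T),$$

$$\|\Psi[i]^Tf\|_2^2=(e^{\alpha_i})^2,\quad\alpha_i'=q\alpha_i\quad(i\in S),$$

$$\|\Psi[i]^T(f+h)\|_2^2=(e^{\beta_i})^2,\quad\beta_i'=q\beta_i\quad(i\in T),$$

$$\sum_{i\in S}e^{\alpha_i'}-\sum_{i\in T}e^{\beta_i'}=z^2 .$$

There are at most $2\tilde n+4m+2\le8n$ real unknowns, including $q$. An exponent $q\in(0,1]$ is unsuccessful exactly when these equations have a solution for some $S,T$. Each component of a solution set projects to an interval or a point on the $q$-axis. Hence $(0,1]\setminus Q$ is a union of at most $4^m2^{64C'n^2}$ intervals and points, and the bound follows. ∎

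We will use an elementary fact several times. If $V$ is a subspace of $\mathbb R^n$ and $T$ is a set of coordinates, the restriction map $a\mapsto a_{T^c}$ on $V$ has a linear right inverse $R$ on its image. Thus every $a\in V$ decomposes as

$$a=R(a_{T^c})+z,\qquad z\in V,\quad\operatorname{supp}z\subseteq T,\quad\|R(a_{T^c})\|_2\le C\|a_{T^c}\|_2 . \tag{3}$$

The next lemma says that, for $d=1$, uniform recovery always holds with a margin. This requires proof because $f$ may be arbitrarily large compared with $h$, and Lemma 2(ii) shows that it is false for $d\ge2$. For convex penalties and a fixed signal, the distinction between unique and sharp minimizers is studied in [14].

**Lemma 5** *Let $d=1$ and $q\in Q$. There is $\gamma>0$ such that $F_p(f,h)\ge\gamma\|h\|_2^p$ for all $f\in\Sigma_k$, all $h\in\ker\Phi$, and all $p\in(0,1]$ with $|p-q|<\gamma$.*

*Proof.* Otherwise there are $q_j\to q$ in $(0,1]$, signals $f_j\in\Sigma_k$ and unit vectors $h_j\in\ker\Phi$ such that $a^j=\Psi^Tf_j$ and $b^j=\Psi^Th_j$ satisfy

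$$\sum_{i=1}^n\big(|a_i^j+b_i^j|^{q_j}-|a_i^j|^{q_j}\big)<1/j. \tag{4}$$

Pass to a subsequence along which $b^j\to b$, each $a_i^j$ converges in $[-\infty,\infty]$, and the sign vector $\sigma\in\{0,\pm1\}^n$ of $a^j$ is constant. Let $S=\operatorname{supp}\sigma$, and let $V$ be the space of vectors in the range of $\Psi^T$ that are supported in $S$. Since $|S|\le k$, $q\in Q$ and $b$ is a non-zero element of $\Psi^T\ker\Phi$,

$$\|a+b\|_q^q-\|a\|_q^q>0\qquad(a\in V). \tag{5}$$

*Case $q<1$.* Let $T=\{i:|a_i^j|\to\infty\}$, and apply (3) to $a^j$. The vectors $R(a^j_{T^c})$ converge to some $a\in V$. For large $j$, the remainder has support exactly $T$. Fix one such remainder $z\in V$.

By the mean value theorem, the terms of (4) with $i\in T$ tend to zero. Consequently

$$\Lambda:=\sum_{i\notin T}\big(|a_i+b_i|^q-|a_i|^q\big)\le0 .$$

By (5), the continuous function $\varphi(t)=\|a+tz+b\|_q^q-\|a+tz\|_q^q$ is positive on $\mathbb R$. For fixed $c$ and $\rho\to\infty$,

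$$\int_{-\rho}^{\rho}|t+c|^q\,dt=\frac{(\rho+c)^{q+1}+(\rho-c)^{q+1}}{q+1}=\frac{2\rho^{q+1}}{q+1}+O(\rho^{q-1}).$$

Each coordinate $i\in T$ contributes to $\varphi$ a term of the form $|z_i|^q(|t+c|^q-|t+c'|^q)$. Therefore

$$\int_{-\rho}^\rho\varphi(t)\,dt=2\rho\Lambda+O(\rho^{q-1}).$$

The left side is positive and increasing in $\rho$, whereas the right side has upper limit at most zero. This is a contradiction.

*Case $q=1$.* Along a further subsequence, the limits

$$\lambda_i=\lim_j\ \max(1,|a_i^j|)^{q_j-1}\in[0,1]\qquad(i\in S)$$

exist. We examine the $i$th term of (4).

- If $i\notin S$, it tends to $|b_i|$.
- If $i\in S$ and $a_i^j$ is bounded, then $\lambda_i=1$ and its limit is at least $\sigma_ib_i$.
- If $|a_i^j|\to\infty$, it tends to $\lambda_i\sigma_ib_i$ by the mean value theorem.

For $0<\tau<1$, put $T_\tau=\{i\in S:\lambda_i\le\tau\}$ and $J(\tau)=\|b_{S^c}\|_1+\sum_{i\in S\setminus T_\tau}\sigma_ib_i$. Then

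$$0\ge\|b_{S^c}\|_1+\sum_{i\in S}\lambda_i\sigma_ib_i=\int_0^1J(\tau)\,d\tau. \tag{6}$$

Fix $\tau$. For $i\in T_\tau$ we have $|a_i^j|\to\infty$. If also $l\in S\setminus T_\tau$, the ratio $\rho_j=|a_i^j|/\max(1,|a_l^j|)$ satisfies $\rho_j^{\,q_j-1}\to\lambda_i/\lambda_l<1$. Since $q_j\le1$ and $q_j\to1$, this forces $\rho_j\to\infty$. Hence $\|a^j_{T_\tau^c}\|_2=o(|a_i^j|)$ for every $i\in T_\tau$. Applying (3) to $a^j$ for large $j$ gives $z\in V$ with support exactly $T_\tau$.

Let $a$ be a positive multiple of $a^1$ such that $|a_i|>|b_i|$ on $S$. For large $t$,

$$\|a\pm tz+b\|_1-\|a\pm tz\|_1=J(\tau)\pm\sum_{i\in T_\tau}\operatorname{sgn}(z_i)\,b_i .$$

Both numbers are positive by (5), so $J(\tau)>0$. This holds for every $\tau$ and contradicts (6). ∎

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Part (i) follows from Lemmas 3–5.

For (ii), Lemma 1 shows that it suffices to find a system whose set of successful exponents is $Q$. The empty set is obtained from $\Omega x=x$ on $\mathbb R$, with $K=\mathbb R$ and $k=1$.

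Otherwise, let $\alpha_1<\dots<\alpha_r$ be the boundary points of $Q$ relative to $(0,1]$; there may be none. Each component of $(0,1]\setminus\{\alpha_1,\dots,\alpha_r\}$ lies in $Q$ or is disjoint from it, and the first lies in $Q$. Choose $E$ as in (2), positive on the components in $Q$ and negative on the others. If $Q$ is open, it contains no $\alpha_j$. Then $Q=\{E>0\}$, and Section 3.3 applies for every $d$.

For general $Q$ and $d\ge2$, put $E_1(q)=\prod_{\alpha_j\notin Q}(2-2^{q/\alpha_j})^2$. Within $(0,1]$ we have

$$Q=\{E\ge0\}\cap\{E_1>0\}.$$

Realize these two sets by systems of the same order $k$. Take the direct sum of the operators and of the subspaces, again with order $k$. The function $F_q^\Omega$ is additive over the summands. Each component of a block $k$-sparse signal is block $k$-sparse, and each block $k$-sparse signal of a summand remains so when extended by zero. The successful exponents of the direct sum therefore form the intersection above. ∎

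*Proof of Corollary 1.* The estimate gives exact recovery when $f\in\Sigma_k$ and $\epsilon=0$.

Conversely, let $q\in Q$ and $\theta=\|\Psi^Tf-(\Psi^Tf)_{[k]}\|_q$. Below, $C$ depends only on $\Phi,\Psi,k,q$. Apply (3) to the range of $\Psi^T$, with $T$ indexing the $k$ largest entries of $\Psi^Tf$. This gives $f_0\in\Sigma_k$ with $\|f-f_0\|_2\le C\theta$.

Write $f^\sharp-f_0=h+w$, where $h\in\ker\Phi$ and $w\perp\ker\Phi$. Then $\|w\|_2\le C\|\Phi w\|_2\le C(\epsilon+\theta)$. Lemma 5, the triangle inequality for $\|\cdot\|_q^q$, and the minimality of $f^\sharp$ give

$$\gamma\|h\|_2^q\le F_q(f_0,h)\le\|\Psi^Tw\|_q^q+\|\Psi^T(f-f_0)\|_q^q\le C(\epsilon+\theta)^q .$$

Since $f^\sharp-f=h+w+(f_0-f)$, the estimate follows. ∎

### C. Proof of Theorem 2

The upper bound is Lemma 4. For the lower bound, we generate $2^r$ points on a hyperbola with $O(r)$ linear forms. The idea of repeated doubling along a conic is borrowed from the polyhedral approximations of Ben-Tal and Nemirovski [15].

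Let $y=(t,\xi_1,\zeta_1,\dots,\xi_r,\zeta_r)\in\mathbb R^{2r+1}$ and $\mu_j=2^{2^{j-1}}$. Define linear forms by $X_0=Y_0=t$ and

$$X_j=X_{j-1}-\xi_j+\xi_j/\mu_j,\qquad Y_j=Y_{j-1}-\zeta_j+\mu_j\zeta_j .$$

Put $\Delta_q(a,b)=|a|^q+|b|^q-|a+b|^q\ge0$. This vanishes when $ab=0$, and for $q<1$ it vanishes only then. Set

$$P_q(y)=\sum_{j=1}^r\big[\Delta_q(X_{j-1}-\xi_j,\ \zeta_j)+\Delta_q(\xi_j,\ Y_{j-1}-\zeta_j)\big].$$

If $X_{j-1}Y_{j-1}\ne0$, the equations $(X_{j-1}-\xi_j)\zeta_j=\xi_j(Y_{j-1}-\zeta_j)=0$ have exactly two solutions, $(\xi_j,\zeta_j)=(0,0)$ and $(\xi_j,\zeta_j)=(X_{j-1},Y_{j-1})$. They give $(X_j,Y_j)=(X_{j-1},Y_{j-1})$ and $(X_j,Y_j)=(X_{j-1}/\mu_j,\ \mu_jY_{j-1})$, respectively.

Starting from $t=1$, we obtain points $y^{(l)}$, $0\le l<2^r$, with $X_r=2^{-l}$ and $Y_r=2^l$. They satisfy $P_q(y^{(l)})=0$ for every $q\in(0,1]$. For $q<1$, every zero of $P_q$ with $t\ne0$ is a multiple of some $y^{(l)}$.

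For $\eta>0$, let

$$G_q(y)=4|X_r|^q+|Y_r|^q-4|t|^q-|\eta t|^q,\quad\text{so that}\quad G_q(y^{(l)})=2^{-lq}(2-2^{lq})^2-\eta^q .$$

Let $\mathcal T=\{1/(j+\frac12):1\le j<2^r\}\subset(0,1)$. We have $lq\ne1$ for all integers $l$ and all $q\in\mathcal T$. We can therefore fix $\eta$ so small that $G_q(y^{(l)})>0$ for all $q\in\mathcal T$ and $0\le l<2^r$. In contrast, $G_{1/l}(y^{(l)})=-\eta^{1/l}<0$ for $l\geq1$.

Let $Z$ be a $(4r+6)\times(2r+1)$ Vandermonde matrix with distinct nodes. For $y\ne0$, the vector $Zy$ has at least $2r+6$ non-zero entries. Multiply $Z$ by a positive constant so small that

$$H_q(y):=G_q(y)+\|Zy\|_q^q$$

still satisfies $H_{1/l}(y^{(l)})<0$ for $1\le l<2^r$.

Let $q\in\mathcal T$. Then $H_q$ is positive at every non-zero point where $P_q$ vanishes. For $t\neq0$ this follows from the choice of $\eta$, and for $t=0$ it follows from $G_q\ge0$ and $Zy\ne0$. Thus $P_q$ is bounded away from zero on the compact set $\{\|y\|_2=1,\ H_q(y)\le0\}$. Since $\mathcal T$ is finite, a sufficiently large $M$ gives

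$$H_q(y)+M^qP_q(y)>0\qquad(y\ne0,\ q\in\mathcal T).$$

The same expression is negative at $y=y^{(l)}$, $q=1/l$.

This expression has the form $\|A_+y\|_q^q-\|A_-y\|_q^q$, where $A_-$ has $2r+5$ rows and $A_+$ has $8r+11$ rows, including those of $Z$. Lemma 2(i) applies and gives a system with $n_0=d(10r+16)\le32dr$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

We combine the identity with an operator that is bad for recovery, using weights under which the first dominates on $\mathcal G$ and the second on $\mathcal B$.

**Step 1: the bad operator.** We construct $Z\in\mathbb R^{N\times D}$, with unit rows and $Z^TZ$ a multiple of $I$, that has the following property. For every unit vector $h\in\mathbb R^D$ there is an index $j$ with $h_j\neq0$ such that

$$\|Z(e_j-h_jh)\|_q^q\le\|Ze_j\|_q^q-1\qquad(q\in\mathcal B). \tag{7}$$

For $z$ uniform on the unit sphere, $\mathbb E|\langle z,x\rangle|^q=c_q\|x\|_2^q$, where $c_q\ge c_1>0$. Put $3\kappa=c_1[1-(1-1/D)^{q_*/2}]$, where $q_*=\min\mathcal B$. The integrand is uniformly continuous in $(z,x,q)$ for $\|x\|_2\le1$ and $q\in\mathcal B$. A Riemann sum with rational weights therefore gives a matrix $Z$ with $N$ unit rows such that

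$$\big|N^{-1}\|Zx\|_q^q-c_q\|x\|_2^q\big|\le\kappa\qquad(\|x\|_2\le1,\ q\in\mathcal B).$$

Replace the rows by their images under all signed permutations, and repeat the whole list until $N\kappa\ge1$. This preserves the estimate and makes $Z^TZ$ a multiple of $I$. Given $h$, choose $j$ with $h_j^2\ge1/D$. Then $\|e_j-h_jh\|_2^2\le1-1/D$, and (7) follows.

**Step 2: the weights.** The sets $\mathcal G\cup\{0\}$ and $\mathcal B$ are at positive distance, so finitely many points separate them. By (2), there is an exponential sum $u_0-v_0$ that is positive on $\mathcal G\cup\{0\}$ and negative on $\mathcal B$, where $u_0$ and $v_0$ are sums of terms $a^q$ with $a>0$. For an integer $L\geq1$, put

$$u(q)=u_0(q)^L+\big(u_0(1)^L\big)^q=\sum_ia_i^q,\qquad v(q)=v_0(q)^L=\sum_jb_j^q .$$

Subadditivity gives $u_0(1)^q\le u_0(q)$, so $u_0^L\le u\le2u_0^L$ on $[0,1]$. By compactness, for large $L$,

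$$u\ge6Nv\ \text{ on }\mathcal G\cup\{0\},\qquad v>Du\ \text{ on }\mathcal B. \tag{8}$$

Let $\Omega x$ list all the vectors $a_ix$ and $b_jZx$, with each entry in its own block. Then

$$\|\Omega x\|_{2,q}^q=u(q)\|x\|_q^q+v(q)\|Zx\|_q^q,\qquad\|\Omega x\|_{2,0}=u(0)\|x\|_0+v(0)\|Zx\|_0 .$$

The matrix $\Omega^T\Omega$ is a multiple of $I$. Rescale all $a_i,b_j$ by a common factor so that $\Omega$ is an isometry; this preserves (8). Now every $a_i\le1$. By the definition of $u$, one of them equals $u(1)/2$, so $u(1)\le2$. Hölder's inequality gives

$$u(q)\le u(0)^{1-q}\,2^q. \tag{9}$$

Put $k_0=su(0)+Nv(0)$. Since $Nv(0)<u(0)$, the set $\Sigma^\Omega_{k_0}$ consists exactly of the $s$-sparse vectors. Apply Lemma 1 to $(\Omega,\{0\},k_0)$, and put $k=2k_0$. This defines $\Psi$ and proves (a). Note that $\Omega$, $n_0$ and $k$ do not depend on $\tilde n$.

**Step 3: failure on $\mathcal B$.** If $\Phi$ has fewer than $D$ rows, there is a unit vector $h$ with $\Phi\Omega h=0$. Take $j$ as in (7), and put $x=e_j-h_jh$. The signals $\Omega e_j\in\Sigma_k$ and $\Omega x$ have the same measurements. Since $\|x\|_q^q\le D$, (7) and (8) give

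$$\|\Omega x\|_{2,q}^q-\|\Omega e_j\|_{2,q}^q\le Du(q)-v(q)<0\qquad(q\in\mathcal B).$$

As $U$ fixes both signals, this proves (b).

**Step 4: success on $\mathcal G$.** Since $\Omega$ is an isometry, $A=\Phi\Omega$ is an $\tilde m\times D$ matrix with independent $N(0,1/\tilde m)$ entries. We use two standard Gaussian estimates [16, Theorems 9.2 and 9.26]. If $Cs\log(eD/s)\le\tilde m\le\tilde n$, then with probability at least $1-3e^{-c\tilde m}$ the restricted isometry constant of $A$ and the operator norm of $\Phi$ satisfy

$$\delta_{2s}(A)\le1/6,\qquad\|\Phi\|\le3\sqrt{\tilde n/\tilde m}.$$

Assume both bounds, and fix $q\in\mathcal G$.

For $x\in\mathbb R^D$, divide the indices into groups $S,S_1,S_2,\dots$ of size $s$, the last possibly smaller, in decreasing order of $|x_i|$. We follow the usual restricted isometry argument [16, Chapter 6]. We have $\sum_{j\ge1}\|x_{S_j}\|_2\le\|x\|_1/\sqrt s$. Expanding $\|Ax_S\|_2^2=\langle Ax_S,Ax\rangle-\sum_{j\geq1}\langle Ax_S,Ax_{S_j}\rangle$ gives

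$$\tfrac56\|x_S\|_2\le\sqrt{7/6}\,\|Ax\|_2+\frac{\|x\|_1}{6\sqrt s},\qquad\text{hence}\qquad\|x_S\|_1\le\tfrac14\|x_{S^c}\|_1+2\sqrt s\,\|Ax\|_2 .$$

Put $X=\|x_S\|_q^q$ and $Y=\|x_{S^c}\|_q^q$. At least one of the following cases holds.

- $\|x_S\|_1\le4\sqrt s\|Ax\|_2$. Then $X\le4s^{1-q/2}\|Ax\|_2^q$ by Hölder's inequality.
- $\|x_S\|_1\le\frac12\|x_{S^c}\|_1$. If $x\ne0$, then $\theta=\min_{i\in S}|x_i|>0$ and $X\le\theta^{q-1}\|x_S\|_1\le\frac12\theta^{q-1}\|x_{S^c}\|_1\le Y/2$.

In both cases $X\le Y/2+4s^{1-q/2}\|Ax\|_2^q$. Thus every $s$-sparse $x_0$ satisfies

$$\|x_0+x\|_q^q-\|x_0\|_q^q\ge Y-X\ge\tfrac13\|x\|_q^q-6s^{1-q/2}\|Ax\|_2^q .$$

Also $\|Zx\|_q^q\le N\|x\|_q^q$, because $Z$ has unit rows. By (8),

$$F_q^\Omega(x_0,x)\ge u(q)\Big(\tfrac16\|x\|_q^q-6s^{1-q/2}\|Ax\|_2^q\Big). \tag{10}$$

Now let $f=\Omega x_0\in\Sigma_k$, and write $h\in\ker\Phi$ as $h=\Omega x+w$ with $w\perp\Omega\mathbb R^D$. Then

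$$\|Ax\|_2=\|\Phi w\|_2\le3\sqrt{\tilde n/\tilde m}\,\|w\|_2 .$$

Use the triangle inequality on the first $n_0$ coordinates of each basis. On the other coordinates, Lemma 1(i) gives at least $2^{-15}\tilde n/d$ blocks of norm at least $\|w\|_2/(256\sqrt{\tilde n})$. Hence

$$2^{q/2}F_q(f,h)\ge2F_q^\Omega(x_0,x)-2n_0\|w\|_2^q+2^{-23}d^{-1}\tilde n^{1-q/2}\|w\|_2^q .$$

Substituting (10) and (9), we obtain

$$2^{q/2}F_q(f,h)\ge\frac{u(q)}3\|x\|_q^q+\tilde n^{1-q/2}\|w\|_2^q\left[\frac{2^{-23}}d-\frac{2n_0}{\sqrt{\tilde n}}-36\Big(\frac{su(0)}{\tilde n}\Big)^{1-q}\Big(2\sqrt{\frac s{\tilde m}}\Big)^q\right].$$

The last term in the bracket has modulus at most $36\max\{su(0)/\tilde n,\ 2\sqrt{s/\tilde m}\}$. The bracket is therefore positive, for all $q\in\mathcal G$ at once, when $\tilde n$ is sufficiently large and $\tilde m\ge C'd^2s$ for an absolute constant $C'$. Thus $F_q(f,h)>0$ whenever $h\ne0$, which proves (c). ∎
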